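# Exact Query Thresholds for Reconstructing Each Training Point of a Kernel Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel model can leak its training data through its predictions alone. Barzilai et al. (2025) proved that more than $n(d+2)$ random queries force every exact fit with $n$ candidate points in $\mathbb R^d$ to contain the training set. They suggested that about $n(d+C)/C$ queries should be enough for a model with $C$ outputs. We find the exact threshold for the Laplace and RBF kernels, for each training point separately. It is an explicit function of the linear dependencies among the model's coefficient vectors. The result covers arbitrary coefficients and surplus candidates, provided that $C<d$ and the inputs satisfy an explicit general position condition. For kernel regression on $N$ random inputs with labels of rank $C$, the suggested count is correct precisely when $n(C-1)\le C(N-1)$. We also lower the bound for general almost analytic kernels.

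## 1 Introduction

Keeping the parameters of a model private does not always protect its training data. Barzilai et al. (2025) showed this for kernel methods. Their attacker queries the model at $m$ random points and fits a kernel expansion with $n$ free centers to the answers. If $n$ is at least the size of the training set and $m>n(d+2)$, then almost surely every exact fit contains all the training points.

This guarantee treats one output at a time. A classifier, however, returns $C$ scores per query, all built from the same training points. Comparing equations with unknowns led Barzilai et al. to propose the smaller count $n(d+C)/C$, which they left unproved. Their guarantee also concerns only the training set as a whole, although one record may leak well before the rest. We therefore ask: *How many queries does it take to expose a given training point?*

We answer this question exactly for the Laplace and RBF kernels. Our contributions are the following.

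1. For a model with coefficient vectors $\alpha_1,\dots,\alpha_N\in\mathbb R^C$ and inputs in general position, we prove that the $i$-th training point is almost surely recovered once
$$m>n+d\,\max_{S\ni i}\ \frac{n-N+|S|}{\dim\operatorname{span}\{\alpha_l:l\in S\}},$$
where $S$ ranges over subsets of $[N]$. The coefficients need not be generic, and the queries need not determine the whole model.
2. We prove that this condition is also necessary whenever $n$ exceeds the rank of the coefficient matrix. For kernel regression, this confirms the proposed count when there are few surplus candidates and refutes it otherwise.
3. For general almost analytic kernels, we replace $n(d+2)$ by $n+d(n-\rho+1)$, where $\rho$ is the rank of the coefficient matrix.

## 2 Related Works

**Data Reconstruction.** Haim et al. (2022) and Loo et al. (2023) recover training samples from network weights. The query-only attack studied here is due to Barzilai et al. (2025), whose uniqueness theorem is the closest earlier result. They also observe that $m>n(d+1)$ is enough for kernels that are analytic everywhere.

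**Identification from Generic Samples.** Sontag (1996, 2002) proved that $P+1$ generic experiments identify a fixed member of an analytic family with $P$ parameters, and that $2P+1$ identify all members. Amir et al. (2023) and Alberti et al. (2026) extend this principle, and Grohs and Trödler (2026) add stability for tanh networks. These bounds credit each sample with one constraint, whatever the output dimension. Alberti et al. (2026, Section 1.5) ask whether vector-valued data can reduce the count, and Boullé et al. (2026) treat linearly parameterized systems.

In array processing, Wax and Ziskind (1989) showed that the rank of the coefficient matrix improves uniqueness bounds. They assume that any $m$ distinct sources have independent responses at the $m$ sensors, an assumption we do not have. Our Theorem 3 combines an elimination step in their spirit with Sontag's dimension count.

**Transcendence and Matroids.** Controlling intersections of excess dimension with the theorem of Ax (1971) and o-minimality is an established method in Diophantine geometry (Habegger and Pila, 2016). Améndola and Rodriguez (2026) apply Ax's theorem to the modes of Gaussian mixtures. We also use the linear form of Edmonds' matroid intersection theorem (Lovász, 1989) and his base packing theorem (Edmonds, 1965).

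## 3 Preliminaries on Kernel Methods

We consider predictors
$$f(z)=\sum_{l=1}^N\alpha_l\,k(z,x_l),$$
where the inputs $x_l\in\mathbb R^d$ are distinct and the coefficients $\alpha_l\in\mathbb R^C$ are nonzero. Kernel regression, support vector machines and kernel density estimation all produce such predictors. Let $A$ be the $N\times C$ matrix with rows $\alpha_l$. For $S\subseteq[N]$, let $A_S$ consist of the rows indexed by $S$, and write $\operatorname{rk}S=\operatorname{rank}A_S$.

Our main results concern
$$k(z,x)=\exp(-\gamma\|z-x\|^s),\qquad\gamma>0,$$
with $s=1$ (Laplace) or $s=2$ (RBF). Both kernels are strictly positive definite (p.d.), so the functions $k(\cdot,x)$ with distinct centers $x$ are linearly independent.

## 4 Query-Based Reconstruction Attack

The attacker chooses $n\ge N$, draws queries $Z=(z_1,\dots,z_m)$, and minimizes
$$\mathcal L_{\rm rec}=\frac1{mC}\sum_{j=1}^m\|\hat f(z_j)-f(z_j)\|^2,\qquad \hat f=\sum_{l=1}^n\hat\alpha_l\,k(\cdot,\hat x_l),$$
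over all centers $\hat x_l$ and coefficients $\hat\alpha_l$. The minimum is zero, and we call a minimizer an *exact fit*.

We say that $Z$ *exposes* $x_i$ if every exact fit has $x_i$ among its centers. We say that $Z$ *determines* $f$ if every exact fit equals $f$ everywhere. In that case, linear independence shows that all training points and coefficients are recovered after repeated centers are merged.

## 5 Theoretical Guarantees

We need one condition on the inputs. An *affine dependency* is a nonzero $\lambda\in\mathbb R^N$ with $\sum_l\lambda_l=0$ and $\sum_l\lambda_lx_l=0$. A subspace is *rational* if it is spanned by rational vectors.

**Definition.** The inputs are *$C$-general* for the Laplace kernel if any $C$ or fewer of them are affinely independent. They are *$C$-general* for the RBF kernel if no affine dependency lies in a rational subspace of dimension at most $C$.

Both conditions hold for affinely independent inputs. For $C\le d$, both also hold almost surely when the inputs have a joint density. Indeed, there are countably many rational subspaces, and $\lambda\mapsto\sum_l\lambda_lx_l$ is almost surely injective on each one of dimension at most $d$.

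Define
$$\tau_i=\max_{i\in S\subseteq[N]}\frac{n-N+|S|}{\operatorname{rk}S},\qquad m_i=n+d\,\tau_i,\qquad m_*=\max_i m_i .$$

**Theorem 1.** *Let $k$ be the Laplace or RBF kernel on $\mathbb R^d$. Let $1\le C<d$ and $n\ge N$, and let $f$ be any predictor whose inputs are $C$-general.*

*(a) If $m>m_i$, then almost every $Z$ exposes $x_i$. If $m>m_*$, then almost every $Z$ determines $f$.*

*(b) If $m\le m_i$ and $n>\operatorname{rank}A$, then there is a nonempty open set of $Z$ that do not expose $x_i$.*

*(c) If $n=N$ and $m<m_*$, then almost every $Z$ fails to expose some training point.*

Thus, when $n>\operatorname{rank}A$, the point $x_i$ is exposed with probability one under every query density **if and only if** $m>m_i$. In the remaining case $n=N=\operatorname{rank}A$, parts (a) and (c) settle full recovery for every $m\ne N+d$.

The threshold has a closed form for kernel regression. There $A=(K+\epsilon I)^{-1}Y$, where $K$ is the kernel matrix of the inputs, $Y$ is the label matrix, and $\epsilon\ge0$ is fixed.

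**Corollary 2.** *Let $k,C,d,n$ be as in Theorem 1. Suppose that the inputs have a joint density, and that $Y$ takes values in a countable set of matrices of rank $\rho\ge1$. The labels may depend on the inputs. Then almost surely Theorem 1 applies to the kernel regression predictor, with*
$$m_i=n+d\,\max\{\,n/\rho,\ n-N+1\,\}\quad\text{for every }i.$$

Some of the gain extends to general kernels. Barzilai et al. call $k$ *almost analytic* on $\mathcal X$ if there are countably many $C^1$ maps $\Gamma_t:\mathcal X\to\mathcal X$ such that $k$ is analytic near $(z,x)$ whenever $z$ differs from every $\Gamma_t(x)$.

**Theorem 3.** *Let $\mathcal X\subseteq\mathbb R^d$ be open and connected, with $d\ge2$. Let $k$ be continuous, strictly p.d. and almost analytic on $\mathcal X$. For every predictor $f$ and every $n\ge N$, if*
$$m>n+d\,(n-\operatorname{rank}A+1),$$
*then almost every $Z\in\mathcal X^m$ determines $f$.*

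Continuity, connectedness and $d\ge2$ justify the use of the identity theorem, on which the earlier proof also relies. Some such hypothesis is needed. For the Laplace kernel on $\mathbb R$, queries to the right of all the inputs reveal only $\sum_l\alpha_le^{\gamma x_l}$.

Appendix A contains all the proofs. The difficulty in Theorem 1(a) is that a query need not impose $C$ constraints. For example, reflecting the training points in a hyperplane gives a model that agrees with $f$ on that entire hyperplane, in all outputs. The gradients of the outputs of $f-\hat f$ are then parallel at these common zeros, so the gradient independence contemplated by Barzilai et al. cannot hold for all competing models.

We allow such degenerate models and show that there are few of them. Consider a family of models that miss $x_i$. Suppose that each agrees with $f$ on a manifold of codimension $c$, and that these manifolds sweep out a set of positive volume. We prove that the family has dimension at most $c\,m_i$. Placing a query on such a manifold costs $c$ dimensions, so the family cannot accommodate more than $m_i$ random queries.

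To prove the dimension bound, we use Ax's theorem to show that an unexpectedly small $c$ forces linear relations among the exponents $\|z-x\|^s$. Matroid intersection counts these relations in terms of $A$. Differentiating them along the family then restricts the motion of the centers by the required amount.

## 6 Analysis

**Number of Query Points Needed.** When $\rho=C$, Corollary 2 gives $n(d+C)/C$ exactly when $n(C-1)\le C(N-1)$. Beyond this range the parameter count is too optimistic, because all the surplus candidates can be spent on imitating a single training point. The table shows the three counts for $d=3072$, $N=500$ and $\rho=C=10$.

| Candidates $n$ | Earlier bound $n(d+2)$ | Proposed $n(d+C)/C$ | Exact threshold |
|---|---|---|---|
| 500 | 1,537,000 | 154,100 | 154,100 |
| 550 | 1,690,700 | 169,510 | 169,510 |
| 600 | 1,844,400 | 184,920 | 310,872 |
| 700 | 2,151,800 | 215,740 | 618,172 |

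**Which Points Are Exposed First.** Suppose that $f$ outputs one kernel density estimate per class and that $n=N$. Then $\tau_i$ is the largest average size of a collection of classes that includes the class of $x_i$. With two classes of sizes $N_1>N_2$, the threshold is $N+dN_1$ for the larger class and $N+dN/2$ for the smaller one. The minority class is therefore exposed before recovery of the full model is guaranteed.

**Many Outputs.** If $C\ge d$, or if the inputs are not $C$-general, choose $t<d$ for which they are $t$-general. Composing $f$ with a generic linear map into $\mathbb R^t$ gives the exposure guarantee of Theorem 1(a) with $\min\{\operatorname{rk}S,t\}$ in place of $\operatorname{rk}S$.

## 7 Discussion and Limitations

For the Laplace and RBF kernels, the linear dependencies among the coefficient vectors decide when each training point is exposed. We do not determine the exact threshold for other kernels, for $C\ge d$, or for inputs in special position. The RBF condition fails, for instance, for more than $d+1$ inputs with rational coordinates.

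Like the theorem they improve, our results concern exact answers and global minimizers. They do not address noise or predict which minimizer an optimizer finds. They are therefore consistent with the experiments of Barzilai et al., in which surplus candidates helped.

## A Proofs

### A.1 Cited Results and Auxiliary Lemmas

Until Section A.7, we work under the hypotheses of Theorem 1, and a *manifold* is a connected embedded real analytic submanifold. We use freely that a nonzero analytic function on a manifold vanishes only on a null set. Transcendence degrees are taken over $\mathbb R$, inside the fraction field of the analytic functions on the manifold at hand.

We rely on four published results.

**(F1) Ax's theorem** (Ax, 1971, Theorem 3). Let $u_1,\dots,u_p$ be analytic functions on a manifold, with no nontrivial rational linear combination constant. Then
$$\operatorname{trdeg}\mathbb R(u_1,\dots,u_p,e^{u_1},\dots,e^{u_p})\ge p+\operatorname{rank}(du),$$
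where $\operatorname{rank}(du)$ is the generic rank of their Jacobian.

**(F2) Analytic cell decomposition** (van den Dries and Miller, 1994). Consider finitely many subsets of $\mathbb R^e\times\mathbb R^d$ definable in the real field with exponentiation. There is a finite partition of the space into cells such that each given set is a union of cells. The projections of the cells to $\mathbb R^e$ are manifolds, and any two are equal or disjoint. A cell with projection $\Theta$ is the image of an analytic embedding
$$\Theta\times(0,1)^{d-c}\ni(\theta,t)\mapsto(\theta,\zeta(\theta,t))$$
for some $0\le c\le d$. We denote this cell by $(\Theta,\zeta,c)$.

**(F3) Matroid intersection** (see Lovász, 1989). Let $U,V$ be real matrices with rows indexed by $S$, and let $D$ be diagonal with independent indeterminate entries. Then
$$\operatorname{rank}(U^\top DV)=\min_{F\subseteq S}\big(\operatorname{rank}U_F+\operatorname{rank}V_{S\setminus F}\big).$$

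**(F4) Base packing** (Edmonds, 1965). A finite family $E$ of vectors spanning $\mathbb R^r$ contains $t$ disjoint bases if $|E\setminus F|\ge t(r-\operatorname{rank}F)$ for every subfamily $F$.

Given centers $w_1,\dots,w_p$ with $w_l=x_l$ for $l\le N$, write
$$u_l(z)=-\gamma\|z-w_l\|^s,\qquad K_l=e^{u_l},\qquad \nu_l=\nabla_zu_l=-\nabla_{w_l}u_l .$$
These functions are analytic away from $w_l$. Put $D(z)=\operatorname{diag}(K_l(z))$ and $G_\lambda=\sum_l\lambda_l\nu_l$. Let $D_S$ denote the diagonal block indexed by $S$. A *relation* on a manifold $H$ is a vector $\lambda\in\mathbb Q^p$ for which $\sum_l\lambda_lu_l$ is constant on $H$.

**Lemma 4.** *Let $H$ be a manifold with ambient coordinates $z$. Let $u_1,\dots,u_p$ be any analytic functions on $H$ that are algebraic over $\mathbb R(z)$, and suppose that their relations form a space of dimension $L$. Then*
$$\operatorname{trdeg}\mathbb R(z,e^{u_1},\dots,e^{u_p})\ge p-L+\dim H .$$

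*Proof.* Apply (F1) to a maximal subfamily with no nonzero relation. This gives $\operatorname{trdeg}\mathbb R(u,e^u)\ge p-L+\operatorname{rank}(du)$.

Now adjoin $\dim H-\operatorname{rank}(du)$ coordinates whose differentials are independent modulo the $du_l$. Each raises the transcendence degree, because the differential of an algebraic element lies in the span of the differentials of the generators. Finally, the $u_l$ are algebraic over $\mathbb R(z)$, so they may be omitted. ∎

**Lemma 5.** *Let $H\subseteq\mathbb R^d\setminus\{w_l\}$ be a manifold on which $\operatorname{trdeg}\mathbb R(z)=t\ge2$. Then the affine hull of $\nu_l(H)$ has dimension at least $t$.*

*Proof.* For the RBF kernel, $\nu_l$ is an invertible affine function of $z$, and the claim follows.

For the Laplace kernel, $z=w_l+u_l\nu_l/\gamma^2$, so $\operatorname{trdeg}\mathbb R(\nu_l)\ge t-1\ge1$. The affine hull thus has positive dimension, and $\|\nu_l\|^2=\gamma^2$ is a nontrivial polynomial equation on it. Hence its dimension exceeds $\operatorname{trdeg}\mathbb R(\nu_l)$. ∎

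Let $\Omega=\mathbb R^d\setminus\{x_1,\dots,x_N\}$, which is connected. Call $z\in\Omega$ *regular* if it has the following two properties.

- **(R1)** On every rational subspace $\Lambda_0\subseteq\mathbb R^N$, the map $\lambda\mapsto G_\lambda(z)$ has rank at least $\min\{\dim\Lambda_0,C\}$.
- **(R2)** For every $S\subseteq[N]$ and every rational matrix $P$ with rows indexed by $S$,
$$\operatorname{rank}\big(A_S^\top D_S(z)P\big)=\min_{F\subseteq S}\big(\operatorname{rk}F+\operatorname{rank}P_{S\setminus F}\big).$$

**Lemma 6.** *Almost every $z$ is regular. Moreover, the coordinates of $z$ and $K_1,\dots,K_N$ are algebraically independent on $\Omega$.*

*Proof.* There are countably many conditions, so we may check them one at a time. For (R1), it suffices to prove injectivity when $e=\dim\Lambda_0\le C$.

For the RBF kernel, $G_\lambda(z)=-2\gamma\big(z\sum_l\lambda_l-\sum_l\lambda_lx_l\big)$. By general position, this map is injective on the vectors of $\Lambda_0$ with sum zero. The image of those vectors does not depend on $z$. If $\Lambda_0$ also contains a vector with sum one, that image has dimension $e-1<d$, and the extra vector is mapped outside it for almost every $z$.

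For the Laplace kernel, let the columns of $Q$ be a basis of $\Lambda_0$. The exterior product of their images is
$$(-\gamma)^e\sum_{|J|=e}\det(Q_J)\,\frac{\bigwedge_{l\in J}(z-x_l)}{\prod_{l\in J}\|z-x_l\|}.$$
Since $d\ge2$, the polynomials $\|z-x_l\|^2$ are irreducible over $\mathbb R$ and pairwise nonproportional. Their square roots therefore generate an extension of $\mathbb R(z)$ of degree $2^N$. So the reciprocals of the denominators above are linearly independent over $\mathbb R(z)$. Some $\det Q_J$ is nonzero, and the corresponding numerator is nonzero by affine independence. The exterior product is thus a nonzero analytic function, which proves (R1).

In particular, $u_1,\dots,u_N$ have no nonzero relation on $\Omega$, and Lemma 4 gives the algebraic independence. Every minor that is nonzero for indeterminate $D_S$ is therefore a nonzero analytic function of $z$. Now (F3) gives (R2). ∎

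### A.2 Parameterizing the Incorrect Fits

For nonempty $S\subseteq[N]$, set
$$r=\operatorname{rk}S,\quad q=n-N+|S|,\quad p=N+q,\quad T=[N]\setminus S,\quad M=\{N+1,\dots,p\}.$$
Here $S$ indexes the training points that a fit misses, $T$ those that it keeps, and $M$ its new centers. Note that $|T\cup M|=n$.

Identify $\operatorname{span}\{\alpha_l:l\in S\}$ with $\mathbb R^r$, and put $\beta_l=\alpha_l$ for $l\in S$. For
$$\theta=\big((w_l)_{l\in M},(\beta_l)_{l\in T\cup M}\big)\in\mathbb R^{qd+nr},$$
define
$$g_\theta(z)=\sum_{l=1}^p\beta_lK_l(z)\in\mathbb R^r .$$
Let $\mathcal P_S$ be the open set of $\theta$ for which $w_1,\dots,w_p$ are distinct.

**Lemma 7.** *$Z$ fails to expose $x_i$ if and only if $g_\theta$ vanishes at all the queries for some $S\ni i$ and some $\theta\in\mathcal P_S$.*

*Proof.* Take an exact fit $\hat f$ that misses $x_i$. Merge repeated centers, then add new centers with zero coefficients until there are $n$ distinct ones. Let $S$ index the missing training points. The orthogonal projection of $f-\hat f$ onto $\operatorname{span}\{\alpha_l:l\in S\}$ has the form $g_\theta$.

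Conversely, $f-g_\theta$ is an exact fit whose centers are the $w_l$ with $l\in T\cup M$. ∎

If an exact fit $\hat f\ne f$ misses no training point, we take a nonzero coordinate of $f-\hat f$ instead. This is again some $g_\theta$, with $S=\emptyset$ and the convention $r=1$. In the definition of $\mathcal P_\emptyset$ we also require $\beta\ne0$. In every case, $g_\theta\not\equiv0$ for $\theta\in\mathcal P_S$.

### A.3 The Dimension Bound

Apply (F2) to $\{(\theta,z):\theta\in\mathcal P_S,\ g_\theta(z)=0\}$ and to the sets $\{z=w_l\}$. Call a cell $(\Theta,\zeta,c)$ inside the first set *visible* if the image of $\zeta$ is not null in $\mathbb R^d$. Such a cell has $c\ge1$, because $g_\theta$ cannot vanish on an open set.

**Proposition 8.** *If $i\in S$, then every visible cell satisfies $\dim\Theta\le c\,m_i$.*

*Proof.* If $c\ge r$, then $\dim\Theta\le qd+nr\le r\,m_i\le c\,m_i$. We may therefore assume
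$$1\le c<r\le C\le d-1 .$$
The fibers of the cell then have dimension at least two, so the cell is disjoint from every set $\{z=w_l\}$.

**Choice of a fiber.** Let $H_\theta$ be the image of $\zeta(\theta,\cdot)$. By analyticity, a given $\lambda\in\mathbb Q^p$ is a relation on $H_\theta$ either for all $\theta\in\Theta$ or only for a null set of $\theta$. Let $\Lambda\subseteq\mathbb R^p$ be the real span of the vectors of the first kind, and let $L=\dim\Lambda$. On the cell we have
$$\sum_l\lambda_lu_l=h_\lambda(\theta)\qquad(\lambda\in\Lambda),$$
where $h_\lambda$ is analytic in $\theta$ and linear in $\lambda$.

By visibility and Sard's theorem, $\zeta$ is a submersion somewhere, and hence almost everywhere. So it pulls null sets back to null sets. By Lemma 6 and Fubini's theorem, we can fix $\theta$ such that almost every point of $H=H_\theta$ is regular and every relation on $H$ lies in $\Lambda$.

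Define $a$ by $\operatorname{trdeg}\mathbb R(z)=d-a$ on $H$. Then $0\le a\le c$, and we put $b=c-a$. Also define
$$\mathcal B=\Big\{\eta\in\mathbb R^p:\sum_l\eta_lK_l\equiv0\text{ on }H\Big\},\qquad\mathcal B_0=\{\eta\in\mathcal B:\eta_S=0\},$$
$$\kappa=\dim\mathcal B_0,\qquad\mu=q-L+a .$$
Let $B$ be the $p\times r$ matrix with rows $\beta_l$. Its columns lie in $\mathcal B$, and $B_S=A_S$ has rank $r$.

**Step 1: two rank bounds.** We claim that the following hold at every $z\in H$.

- **(A)** The vectors $G_\lambda(z)$, $\lambda\in\Lambda$, span a space of dimension at most $a$.
- **(B)** The bilinear form $(\eta,\sigma)\mapsto\eta^\top D(z)\sigma$ on $\mathcal B\times\Lambda^\perp$ has rank at most $b$.

Let $\mathbb F$ be the fraction field of the analytic functions on $H$, and let $\delta$ range over all $\mathbb R$-linear derivations of $\mathbb F$. In characteristic zero, the vectors $\delta\xi$ of any tuple $\xi$ form an $\mathbb F$-vector space of dimension $\operatorname{trdeg}\mathbb R(\xi)$.

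Differentiating the algebraic equation for $u_l$ gives $\delta u_l=\langle\nu_l,\delta z\rangle$. Thus every $G_\lambda$ with $\lambda\in\Lambda$ annihilates the $(d-a)$-dimensional space of vectors $\delta z$. This proves (A) over $\mathbb F$.

By Lemma 4,
$$\operatorname{trdeg}\mathbb R(K_1,\dots,K_p)\ge(p-L+d-c)-(d-a)=p-L-b .$$
So the vectors $(\delta K_l/K_l)_l$ form a space of at least this dimension. They lie in $\Lambda^\perp\otimes\mathbb F$, because $\prod_lK_l^{\lambda_l}$ is constant for integer $\lambda\in\Lambda$. They lie in the right kernel of the form, because $\sum_l\eta_l\,\delta K_l=0$ for $\eta\in\mathcal B$. This proves (B) over $\mathbb F$.

The relevant minors therefore vanish identically, so both bounds hold at each point.

**Step 2: counting relations.** We prove that
$$\mu+\kappa\le c\,\tau_i. \tag{1}$$
Fix a regular $z\in H$, and let
$$\mathcal E=\{\eta\in\mathcal B_0\oplus\operatorname{col}B:\ D(z)\eta\in\Lambda\},\qquad\kappa'=\dim(\mathcal E\cap\mathcal B_0)\le\kappa .$$
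By (B), $\dim\mathcal E\ge\kappa+r-b$.

Let $\Lambda_S$ be the projection of $\Lambda$ to $\mathbb R^S$. The kernel of this projection contains $D(z)(\mathcal E\cap\mathcal B_0)$, so
$$L\ge\dim\Lambda_S+\kappa'. \tag{2}$$

Let the columns of $P$ be a rational basis of $\Lambda_S^\perp\subseteq\mathbb R^S$. The projection of $\mathcal E$ to $\mathbb R^S$ has dimension at least $\kappa+r-b-\kappa'$. It consists of vectors $A_Sv$ with $P^\top D_S(z)A_Sv=0$. By (R2), some $F\subseteq S$ therefore satisfies
$$\operatorname{rk}F+\operatorname{rank}P_{S\setminus F}=\operatorname{rank}\big(A_S^\top D_S(z)P\big)\le b+\kappa'-\kappa\le b. \tag{3}$$
We also have $|S|-\dim\Lambda_S=\operatorname{rank}P\le|F|+\operatorname{rank}P_{S\setminus F}$. Together with (2) and (3), this gives
$$\mu+\kappa\le n-N+|F|-\operatorname{rk}F+c. \tag{4}$$

We next show that $\operatorname{rk}F<c$. Suppose not. Then (3) forces $a=0$, $P_{S\setminus F}=0$, and $\operatorname{rank}(A_S^\top D_S(z)P)=\operatorname{rk}F=b=c$. Extended by zeros, the columns of $P$ span a subspace $\mathcal W\subseteq\Lambda^\perp$ of vectors supported on $F$.

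At $z$ and at nearby points of $H$, the form in (B) already has rank $b$ on $\mathcal B\times\mathcal W$. Its left kernel on $\mathcal B\times\mathcal W$ therefore equals its left kernel on $\mathcal B\times\Lambda^\perp$. Every $\eta\in\mathcal B$ with $\eta_F=0$ lies in the former. By analytic continuation, such an $\eta$ satisfies
$$(\eta_l\sigma_l)_l\in\mathcal B\quad\text{for all }\sigma\in\Lambda^\perp .$$

A nonzero $\eta\in\mathcal B$ with $\eta_F=0$ exists because $\operatorname{rk}F<r$. Choose one with minimal support. Since every $K_l$ is positive, the support contains two distinct indices $l,l'$. Every $\sigma\in\Lambda^\perp$ is constant on this support, since otherwise $(\eta_j(\sigma_j-\sigma_l))_j$ would contradict minimality. Hence the difference of the $l$-th and $l'$-th standard basis vectors lies in $\Lambda$.

By (A) with $a=0$, we get $\nu_l=\nu_{l'}$ on $H$. This puts $H$ inside the line through $w_l$ and $w_{l'}$, which contradicts $\dim H\ge2$.

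Thus $\operatorname{rk}F<c$, and $F\cup\{i\}$ extends to a set $F'\subseteq S$ of rank exactly $c$. Since $|F'|-c\ge|F|-\operatorname{rk}F$, inequality (4) gives $\mu+\kappa\le n-N+|F'|\le c\,\tau_i$. This proves (1).

**Step 3: motion of the centers.** Let $\dot\theta=(\dot w,\dot\beta)$ be tangent to $\Theta$ at $\theta$. We set $\dot w_l=0$ for $l\le N$ and $\dot\beta_l=0$ for $l\in S$. For $z=\zeta(\theta,t)$, let $\dot z$ be the derivative of $\zeta(\cdot,t)$ along $\dot\theta$. Differentiating the identities that hold on the cell gives, for every $z\in H$,
$$\langle G_\lambda(z),\dot z\rangle-\sum_{l\in M}\lambda_l\langle\nu_l(z),\dot w_l\rangle=\dot h_\lambda\qquad(\lambda\in\Lambda), \tag{5}$$
$$\sum_lK_l(z)\big(\dot\beta_l+\beta_l\langle\nu_l(z),\dot z-\dot w_l\rangle\big)=0. \tag{6}$$
We bound $\dim\Theta$ by counting linear conditions that force $\dot\theta=0$.

Let $\Lambda_0=\{\lambda\in\Lambda:\lambda_M=0\}$, and put $L_0=\dim\Lambda_0$ and $L_1=L-L_0$. By (R1), (A) and $a<C$, we have $L_0\le a$. Moreover, $\lambda\mapsto G_\lambda(z)$ is injective on $\Lambda_0$ at regular points.

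By row reduction, there is a set $M_1\subseteq M$ of size $L_1$, with vectors $\lambda^{(l)}\in\Lambda$ for $l\in M_1$ whose restrictions to $M_1$ are the standard basis vectors. By Lemma 5 and analyticity, there are regular points $z^0,\dots,z^{d-a}\in H$ such that $\nu_l(z^0),\dots,\nu_l(z^{d-a})$ are affinely independent for every $l\in M_1$.

Impose the following conditions in order.

1. Require $\dot w_l=0$ for $l\in M\setminus M_1$. This is $d(q-L_1)$ conditions.
2. Require $\dot h_\lambda=0$ for $\lambda\in\Lambda_0$. This is $L_0$ conditions. By (5), we then have $\langle G_\lambda(z),\dot z\rangle=0$ for all $\lambda\in\Lambda_0$ and $z\in H$.
3. Require $\langle G_\lambda(z^j),\dot z^j\rangle=0$ for all $\lambda\in\Lambda$ and all $j$. By (A), this adds at most $a-L_0$ conditions per point.
4. Require $\dot w_l=0$ for $l\in M_1$. After the preceding conditions, (5) for $\lambda^{(l)}$ says that $\langle\nu_l(z^j),\dot w_l\rangle$ does not depend on $j$. So $\dot w_l$ already lies in a fixed space of dimension $a$, and this adds at most $aL_1$ conditions.

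The total is at most
$$d(q-L_1)+L_0+(d-a+1)(a-L_0)+aL_1=(d-a)\mu+a(q+1).$$
Under these conditions $\dot w=0$. Equation (5) at $z^0$ then gives $\dot h_\lambda=0$ for all $\lambda\in\Lambda$.

**Step 4: motion of the coefficients.** By (5), the vector $(\langle\nu_l(z),\dot z\rangle)_l$ now lies in $\Lambda^\perp$ for every $z\in H$. Hence (6) gives
$$\sum_{l\in T\cup M}K_l(z)\dot\beta_l\in B^\top D(z)\Lambda^\perp .$$
The space on the right does not depend on $\dot\theta$, and it has dimension at most $b$ by (B).

On $H$, the functions $K_l$ with $l\in T\cup M$ span a space of dimension $n-\kappa$. Choose $n-\kappa$ points at which evaluation is injective on this space. At most $b(n-\kappa)$ further conditions make the left side vanish at those points, and hence on all of $H$. Each of the $r$ columns of $\dot\beta$ then lies in $\mathcal B_0$, so $r\kappa$ more conditions force $\dot\theta=0$.

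Using $q\le n$, $a+b=c$ and $r\le d-1$, we obtain
$$\dim\Theta\le cn+(d-a)\mu+a+(d-1)\kappa .$$
Note that $\mu=(q-L_1)+(a-L_0)\ge0$. If $a=0$, then (1) gives $\dim\Theta\le cn+dc\tau_i$. If $a\ge1$, then (1) and $a\le c\le c\tau_i$ give
$$\dim\Theta\le cn+(d-1)c\tau_i+a\le cn+dc\tau_i .$$
In both cases $\dim\Theta\le c\,m_i$. ∎

### A.4 Proof of Theorem 1(a)

Let $m>m_i$ and fix $S\ni i$. There are finitely many cells. Discard the null set of $Z$ for which some query lies in the image of a map $\zeta$ with null image.

Suppose that $g_\theta$ vanishes at all the queries of a remaining $Z$. Then the points $(\theta,z_j)$ lie in visible cells $(\Theta,\zeta_j,c_j)$ with a common base $\Theta$. By Proposition 8,
$$\dim\Theta\le m_i\min_jc_j<\sum_{j=1}^mc_j .$$
So $Z$ lies in the image of the analytic map $(\theta,t_1,\dots,t_m)\mapsto(\zeta_j(\theta,t_j))_j$, whose domain has dimension $\dim\Theta+\sum_j(d-c_j)<md$. This image is null. There are finitely many choices of $S$ and of the cells, so Lemma 7 proves the first claim.

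If $m>m_*$, it remains to exclude $S=\emptyset$. In that case $\dim\Theta\le n+d(n-N)<m$ and every $c_j\ge1$, so the same argument applies. ∎

### A.5 Proof of Theorem 1(b) and (c)

**Lemma 9.** *Fix a nonempty $S$, a parameter $\theta\in\mathbb R^{qd+nr}$, and $m\ge n$. Let $H\subseteq\mathbb R^d$ be a manifold avoiding the centers, on which the coordinates of $z$ and the $K_l$, $l\in T\cup M$, are algebraically independent. Suppose that $I_1,\dots,I_{m-n}\subseteq M$ each index a basis $(\beta_l)$ of $\mathbb R^r$, and that no index lies in more than $d$ of these sets. Then for almost every $Z\in H^m$, the derivative of $\theta'\mapsto(g_{\theta'}(z_j))_j$ at $\theta$ is surjective.*

*Proof.* The $j$-th block of the derivative is
$$\sum_{l\in T\cup M}K_l(z_j)\big(\dot\beta_l-\beta_l\langle\nu_l(z_j),\dot w_l\rangle\big).$$
On $H^m$, the coordinates of the $z_j$ and the functions $K_l(z_j)$ are algebraically independent, as one sees by varying one query at a time. The $\nu_l(z_j)$ are algebraic over the coordinates. It therefore suffices to obtain full row rank after replacing the $K_l(z_j)$ by constants of our choice.

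Match the last $n$ queries with the indices in $T\cup M$, and write $j(l)$ for the query matched with $l$. In block $j(l)$, replace $K_l$ by one and the other kernel values by zero. In block $j\le m-n$, use the indicator of $I_j$. After subtracting the blocks $j(l)$ with $l\in I_j$, block $j$ becomes
$$-\sum_{l\in I_j}\beta_l\,\langle\nu_l(z_j)-\nu_l(z_{j(l)}),\dot w_l\rangle .$$
At most $d$ such differences occur for each $l$. By Lemma 5, they are linearly independent for almost every $Z$. Hence $\dot w$ can give the first $m-n$ blocks arbitrary values, and $\dot\beta$ can then do the same for the last $n$. ∎

**Proof of (b).** Deleting queries preserves exact fits, so we may assume $m=\lfloor m_i\rfloor$. Let $S\ni i$ attain $\tau_i$. Since $\tau_i\ge n/\operatorname{rank}A>1$, we have $q>r$. We also have $r(m-n)\le qd$.

Choose a regular $z_0$ with $v:=\sum_{l\in S}\alpha_lK_l(z_0)\ne0$. Choose a $q\times r$ matrix $V$, with rows $v_l$ for $l\in M$, such that:

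- any $r$ rows are independent;
- the column space contains no nonzero rational vector;
- $\sum_lv_l=-v$.

Since $q>r$, almost every matrix has the first two properties and a nonzero row sum. Right multiplication by an invertible matrix gives the third property.

For new centers $w_l\ne z_0$, set $\beta_l=v_l/K_l(z_0)$ for $l\in M$ and $\beta_l=0$ for $l\in T$. Then $g_\theta(z_0)=0$, and the Jacobian of $g_\theta$ at $z_0$ is
$$J=\sum_{l\in M}v_l\,\nu_l(z_0)^\top+J_0,$$
where $J_0$ does not depend on the new centers.

Fix a nonzero $\lambda\in\mathbb Q^p$ and append the row $G_\lambda(z_0)^\top$ to $J$. We claim that the resulting matrix has rank $r+1$ for almost every choice of new centers.

First regard the $\nu_l(z_0)$, $l\in M$, as free vectors. If $\lambda_M\ne0$, then $[V,\lambda_M]$ has rank $r+1$, so the matrix can take any value. If $\lambda_M=0$, the first $r$ rows can take any values, and the last row is nonzero by (R1). Since $r+1\le d$, some minor of order $r+1$ is a nonzero polynomial in either case.

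This minor is affine in each $\nu_l(z_0)$, because that vector enters through a term of rank one. As $w_l$ varies, $\nu_l(z_0)$ ranges over a set whose affine hull is $\mathbb R^d$. The minor is therefore a nonzero analytic function on $(\mathbb R^d\setminus\{z_0\})^q$, which proves the claim.

Fix centers for which the claim holds for every $\lambda$ and $\theta\in\mathcal P_S$. Near $z_0$, the zero set of $g_\theta$ is a manifold $H$ of dimension $d-r$. It has no nonzero relation, since the gradient $G_\lambda(z_0)$ of a relation would lie in the row space of $J$. Lemma 4 gives
$$\operatorname{trdeg}\mathbb R(z,K_1,\dots,K_p)\ge d+p-r\quad\text{on }H.$$
The equations $g_\theta=0$ express $r$ of the $K_l$ with $l\in S$ in terms of the others. The remaining $d+p-r$ generators are therefore algebraically independent. They include the coordinates of $z$ and all $K_l$ with $l\in T\cup M$.

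List $M$ cyclically $d$ times, and let $I_1,\dots,I_{m-n}$ be consecutive blocks of length $r$. Lemma 9 gives $Z\in H^m$ at which the derivative in $\theta$ is surjective. By the implicit function theorem, for every $Z'$ near $Z$ in $(\mathbb R^d)^m$, some $g_{\theta'}$ with $\theta'\in\mathcal P_S$ vanishes at all the queries of $Z'$. Lemma 7 completes the proof. ∎

**Proof of (c).** By Fubini's theorem, we may assume that $m$ is the largest integer below $m_*$, so that $m\ge N$. Let $S$ attain $\tau=\max_i\tau_i$. Then $|S|=\tau r$, and $|F|\le\tau\operatorname{rk}F$ for every $F\subseteq S$. Hence
$$d\,|S\setminus F|\ge d\tau(r-\operatorname{rk}F)\ge(m-N)(r-\operatorname{rk}F).$$
By (F4), the family consisting of $d$ copies of each $\alpha_l$, $l\in S$, contains $m-N$ disjoint bases.

Take the parameter $\theta$ whose new centers are the $x_l$, $l\in S$, with coefficients $-\alpha_l$, and with $\beta_T=0$. Then $g_\theta\equiv0$. Apply Lemmas 6 and 9 with $H=\Omega$. For almost every $Z$, the parameters near $\theta$ that vanish at all the queries form a manifold of dimension
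$$qd+Nr-mr=r(m_*-m)>0 .$$
For almost every $Z$, the matrix $(k(z_j,x_l))$ also has rank $N$. So every other point $\theta'$ of this manifold moves at least one center. For $\theta'$ close to $\theta$, the exact fit $f-g_{\theta'}$ then misses a training point. ∎

### A.6 Proof of Corollary 2

By countability, we may fix $Y$. Keeping $\rho$ independent columns of $Y$ does not change any $\operatorname{rk}S$, so assume that $Y$ has $\rho$ columns.

Consider the connected set of tuples of distinct inputs. On it, the functions $\|x_l-x_{l'}\|^s$ with $l<l'$ have no nonzero relation, because a mixed derivative in $x_l$ and $x_{l'}$ isolates a single term. By Lemma 4, the entries of $K$ above the diagonal are algebraically independent.

Fix $I\subseteq[N]$ with $|I|=\rho$. We show that $\det A_I$ is a nonzero rational function of these entries. Choose $J$ with $\det Y_J\ne0$, and choose a bijection $\pi:I\setminus J\to J\setminus I$. Substitute $K_{l,\pi(l)}=K_{\pi(l),l}=(1+\epsilon)t$, and set the other off-diagonal entries to zero.

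Writing $y_l$ for the rows of $Y$, the rows of $A_I$ become nonzero multiples of $y_l$ for $l\in I\cap J$, and of $y_l-t\,y_{\pi(l)}$ for $l\in I\setminus J$. The determinant of these vectors is a polynomial in $t$ with leading coefficient $\pm\det Y_J\ne0$.

Thus $\det A_I\ne0$ almost surely, and so $\operatorname{rk}S=\min\{|S|,\rho\}$ for all $S$. In particular, every $\alpha_l$ is nonzero. The maximum defining $\tau_i$ is attained at $S=\{i\}$ or at $S=[N]$, which gives the formula. ∎

### A.7 Proof of Theorem 3

The reduction in Section A.2 applies to any strictly p.d. kernel. So if $Z$ does not determine $f$, some $g_\theta$ vanishes at all the queries.

If $S=\emptyset$, this is a nonzero scalar function with $n+d(n-N)$ parameters. Otherwise $q\ge r$. Choose a nonzero $v\in\mathbb R^r$ orthogonal to $r-1$ of the $\beta_l$ with $l\in M$, and scale it so that one coordinate equals one. The function $\langle v,g_\theta\rangle$ is nonzero because $A_Sv\ne0$. It is described by $r-1$ coordinates of $v$, by $n-r+1$ scalar coefficients, and by $q-r+1$ centers. Since $|S|-\operatorname{rk}S\le N-\operatorname{rank}A$, its number of parameters is
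$$n+d(q-r+1)\le n+d(n-\operatorname{rank}A+1)<m .$$

It therefore suffices to treat finitely many families of nonzero scalar expansions $\phi_\omega$, where $\omega$ ranges over an open subset of $\mathbb R^e$ and $e<m$. We cover $\{(\omega,z):\phi_\omega(z)=0\}$ by the zero sets of countably many $C^1$ functions $\psi$. Each $\psi$ will be defined on an open set on which $\nabla_z\psi\ne0$.

If $z=\Gamma_t(w)$ for a center $w$ of $\phi_\omega$, take $\psi$ to be the first coordinate of $z-\Gamma_t(w)$.

Otherwise, $\phi$ is jointly analytic near $(\omega,z)$. The points where $\phi_\omega$ is not analytic form a closed countable subset of $\mathcal X$. Its complement is dense, and it is connected because $d\ge2$. Since $\phi_\omega$ is continuous and nonzero, it vanishes to some finite order $o\ge1$ at $z$. As in Barzilai et al. (2025), take $\psi$ to be a $z$-derivative of $\phi$ of order $o-1$ whose $z$-gradient is nonzero there.

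For any choice of $\psi_1,\dots,\psi_m$ from this countable collection, the equations $\psi_j(\omega,z_j)=0$ have independent differentials. They define a $C^1$ submanifold of dimension $e+m(d-1)<md$, whose projection to $\mathcal X^m$ is null. The countable union of these null sets contains every $Z$ that fails to determine $f$. ∎
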